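# Safe Learning in Tree-Form Sequential Decision Making: A Short Proof for Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the *hard-threshold* problem, in which an agent repeatedly plays a stochastic tree-form decision process and must keep its expected cost below a threshold in every round. The main theorem of Bernasconi et al. (2022) states that mixing an optimistic strategy with a known strategy of safety margin $\lambda$ is safe with high probability and has regret of order $\frac{1}{\lambda}\sqrt{T\log(2/\delta)}$. First, we show that the statement needs a repair, since the published confidence bounds force regret of order $\sqrt{T\log T}$. Next, we change only the confidence bounds and give a short proof of the published guarantee, with the same leading constant, logarithm, and probabilities. The new confidence widths depend on the probabilities with which actions are chosen, so their sum is bounded deterministically. The proof has a single concentration step and no case analysis over rounds. Finally, we show that the original confidence bounds satisfy the theorem once its logarithm is corrected.

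## 1. Introduction

*Tree-form sequential decision making* describes an agent that alternates between choosing actions and receiving signals, as a player of an extensive-form game does. When actions have unknown costs, the agent may have to respect a cost limit even while it is learning.

Bernasconi et al. (2022) formalized this requirement as the *hard-threshold* problem. Their algorithm solves an optimistic *linear program* (LP) and mixes the solution with a known strictly safe strategy. Their main result (Theorem 4 in their paper) states that it is safe with probability at least $1-\delta$ and that, with probability at least $1-2\delta$, its regret satisfies

$$R_T\le C+\frac{6}{\lambda}\Delta^2|\Sigma|\sqrt{2T\log(2/\delta)}. \tag{1}$$

Here $\Sigma$ is the set of action sequences, $\Delta$ is the range of utilities and costs, and $C$ does not depend on the number of rounds $T$.

Their proof has three probabilistic steps. Hoeffding's inequality controls the estimates. Azuma's inequality compares the selected strategies with the sampled ones. A reverse Markov inequality, combined with three auxiliary sets of rounds, controls the mixing weights.

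### 1.1. Original Contributions

We prove (1), with $C=18\Delta^2|\Sigma|/\lambda$, using one probabilistic step (Theorem 2). The proof consists of an integral comparison, an application of Ville's inequality, and an inequality about a single round. Sampled strategies and visit counts do not appear in it, and there is no union bound over rounds.

We keep the LP and the mixing rule, but supply them with different confidence bounds. Some change is unavoidable, because (1) is false for the published ones (Theorem 1). The other possible repair keeps those bounds and replaces $\log(2/\delta)$ by $\log(8T|\Sigma|/\delta)$. We prove that version as well (Theorem 3).

### 1.2. Related Works

Tree-form problems with bandit feedback were studied by Farina et al. (2021), and bandits with per-round expected-cost constraints by Pacchiano et al. (2021). The mixing rule considered here also appears in Stradi et al. (2025).

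The simplest analyses we know charge the cost of mixing to the confidence width of the strategy actually played. Hutchinson et al. (2024) do so for safe linear bandits. Zuo & Stradi (2026) do so for constrained MDPs, through the identity that we use in Lemma 3. That lemma is their idea in the present notation, and it removes the third step above. Count-based analyses still need the first two steps (see, *e.g.*, Genalti et al., 2025), while the linear-bandit analysis rests on self-normalized concentration and the elliptical potential lemma. Both routes lose logarithmic factors in $T$, so neither gives (1). Our contribution is a construction of confidence bounds that removes the second step and these factors together.

The construction draws on known ideas. Dividing by accumulated sampling probabilities is the balance heuristic of Veach & Guibas (1995), and a weighted estimator of this form is used by Lattimore et al. (2014). Our supermartingale follows Catoni (2012), in the sequential form of Wang & Ramdas (2023). Removing $\log T$ through horizon-dependent widths goes back to Audibert & Bubeck (2009), and was recently achieved for unconstrained MDPs by Zamir et al. (2026).

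## 2. Preliminaries

A *sequential decision making process with costs* (SDMC) is a finite tree. The agent picks an action at each *decision node*, and the environment draws a signal from a fixed unknown distribution at each *observation node*. Each *terminal node* $z$ has a random utility $U_z$ and a random cost $C_z$ with values in $[a,b]$. We let $\Delta:=b-a$ and, after a shift if needed, take $0\in[a,b]$. The product of the signal probabilities on the path to $z$ is denoted by $\rho(z)$.

**Strategy Representation.** Let $\sigma(k)$ be the *sequence* of the agent's actions on the path to node $k$. Let $\Sigma$ be the set of all sequences, including the empty one $\varnothing$, and write $K:=|\Sigma|$. A *sequence-form strategy* (von Stengel, 1996) is a vector $x\in[0,1]^\Sigma$ such that $x[\varnothing]=1$ and, at every decision node $i$, the entries of the sequences ending with an action at $i$ sum to $x[\sigma(i)]$. These vectors form a polytope $\mathcal X$, whose $0/1$ points are the *pure strategies*. Under $x$, terminal node $z$ is reached with probability $x[\sigma(z)]\rho(z)$.

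**Expected Utilities and Costs.** With sums ranging over the terminal nodes such that $\sigma(z)=\sigma$, define

$$\theta^\star[\sigma]:=\sum_z\rho(z)\,\mathbb E[U_z],\qquad \omega^\star[\sigma]:=\sum_z\rho(z)\,\mathbb E[C_z],\qquad q[\sigma]:=\sum_z\rho(z).$$

Strategy $x$ has expected utility $x^\top\theta^\star\in[a,b]$ and expected cost $x^\top\omega^\star\in[a,b]$. Since exactly one terminal node is reached,

$$x^\top q=1=x[\varnothing]\qquad\forall x\in\mathcal X. \tag{2}$$

In particular $q[\sigma]\le1$, because some strategy has $x[\sigma]=1$.

## 3. Problem Formulation

In each round $t\in[T]:=\{1,\dots,T\}$, the agent selects $x_t\in\mathcal X$ and plays a pure strategy $\pi_t$ sampled with mean $x_t$. The environment uses fresh randomness. The agent observes the terminal node $z_t$, the utility $u_t$, and the cost $c_t$. We write $\mathbb E_t$ for expectation given the earlier rounds and $x_t$.

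Given a threshold $\gamma$, let $x^\star$ maximize $x^\top\theta^\star$ over the strategies with $x^\top\omega^\star\le\gamma$. The *regret* is $R_T:=\sum_{t=1}^T(x^\star-x_t)^\top\theta^\star$. An algorithm is *$\delta$-safe* if, with probability at least $1-\delta$, it has $x_t^\top\omega^\star\le\gamma$ for all $t\in[T]$.

**Assumption 1.** *The agent knows $x^\diamond\in\mathcal X$ and $\lambda>0$ such that $(x^\diamond)^\top\omega^\star=\gamma-\lambda$.*

If $\lambda>\Delta$, every strategy is safe. We therefore take $\lambda\le\Delta$, as does the original proof (see its Equation (28)).

We state the algorithm of Bernasconi et al. (2022, Algorithm 2) for generic *confidence bounds*, meaning estimates $\hat\theta_t,\hat\omega_t\in\mathbb R^\Sigma$ and widths $\xi_t\in\mathbb R_{\ge0}^\Sigma$ computed from the earlier rounds.

> **Algorithm 1.** In each round $t\in[T]$:
>
> 1. Let $\tilde x_t$ maximize $x^\top(\hat\theta_t+\xi_t)$ over $x\in\mathcal X$ subject to $x^\top(\hat\omega_t-\xi_t)\le\gamma$. If this LP is infeasible, let $\tilde x_t:=x^\diamond$.
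> 2. Let $d_t:=\big(\min\{\tilde x_t^\top(\hat\omega_t+\xi_t),\Delta\}-\gamma\big)^+$ and $p_t:=d_t/(d_t+\lambda)$.
> 3. Play $x_t:=p_tx^\diamond+(1-p_t)\tilde x_t$.

Their *empirical bounds* use the counts $n_t[\sigma]:=\max\{1,\sum_{\tau<t}\pi_\tau[\sigma]\}$ and read

$$\hat\theta_t[\sigma]:=\frac1{n_t[\sigma]}\sum_{\tau<t:\,\sigma(z_\tau)=\sigma}u_\tau,\qquad \xi_t[\sigma]:=\Delta\sqrt{\frac{L'}{2n_t[\sigma]}},\qquad L':=\log\frac{8TK}{\delta}.$$

The estimate $\hat\omega_t$ is defined in the same way from the costs. The maximum with $1$ replaces their infinite initial values, so that the LP is well defined.

## 4. Impossibility Result

The empirical bounds are built at confidence level $\delta'=\delta/(4TK)$, but Equation (6) of Bernasconi et al. (2022) sums them with $\delta$ in place of $\delta'$. No other analysis can recover the lost factor.

**Theorem 1.** *There is an SDMC with $K=3$, $\Delta=1$, and $\lambda=\frac12$ on which, for every $\delta\in(0,1)$ and all sufficiently large $T$, Algorithm 1 with the empirical bounds has $R_T\ge\sqrt{\frac T2\log T}$ with probability one.*

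Thus, for $\delta<\frac12$, either the confidence bounds or the logarithm in (1) must change. All proofs are in the Appendix.

## 5. Parameters Estimation

Before computing the new bounds, the agent applies the map $y\mapsto(2y-a-b)/\Delta$ to its observations and to $\gamma$, and multiplies $\lambda$ by $2/\Delta$. This preserves the set of safe strategies, and multiplies both $R_T$ and $\Delta^2/\lambda$ by $2/\Delta$. Hence we may assume $[a,b]=[-1,1]$ and $\Delta=2$ when working with these bounds.

### 5.1. Weighted Estimators

We replace the count of each sequence by the weight

$$W_1[\sigma]:=1,\qquad W_{t+1}[\sigma]:=W_t[\sigma]+\frac{x_t[\sigma]}{\sqrt{W_t[\sigma]}}.$$

For a parameter $\eta>0$ fixed below, we let

$$\hat\theta_t[\sigma]:=\frac1{\eta W_t[\sigma]}\sum_{\tau<t:\,\sigma(z_\tau)=\sigma}\operatorname{arsinh}\left(\frac{\eta\,u_\tau}{\sqrt{W_\tau[\sigma]}}\right),$$

and we define $\hat\omega_t$ in the same way from the costs. Since $\operatorname{arsinh}y\approx y$ near zero, these are essentially weighted averages.

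The recursion is chosen so that one sum controls both the variance of the estimates and the total confidence width. The next lemma bounds that sum.

**Lemma 1.** *Let $H:=(12T)^{1/3}$. For any strategies $x_1,\dots,x_T$, any $\sigma\in\Sigma$, and any $t\le T+1$,*

$$\sum_{\tau<t}\frac{x_\tau[\sigma]}{W_\tau[\sigma]}\le2\sqrt{W_t[\sigma]-1}\le H.$$

### 5.2. High-Probability Confidence Bounds

Let $L:=\log(2K/\delta)$ and $\eta:=(KHL^2/T)^{1/4}$. The *weighted bounds* consist of the estimates above and the widths

$$\xi_t[\sigma]:=\frac{\beta}{W_t[\sigma]}+\varepsilon\,\mathbb I\{\sigma=\varnothing\},\qquad \beta:=1+\frac{3L}{2\eta},\qquad\varepsilon:=\frac{\eta^3}{2L}.$$

The choice of $\eta$ gives $\varepsilon T=KHL/(2\eta)$. By Lemma 1, on every run,

$$\sum_{t=1}^Tx_t^\top\xi_t\le\beta KH+\varepsilon T=KH+\frac{2KHL}{\eta}=KH+2(12K^3)^{1/4}\sqrt{TL}=:B. \tag{3}$$

Algorithm 1 only needs accurate estimates of whole strategies. We call the utility bounds *valid* if

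$$|x^\top(\hat\theta_t-\theta^\star)|\le x^\top\xi_t\qquad\forall x\in\mathcal X,\ \forall t\in[T],$$

and we define validity of the cost bounds in the same way.

**Lemma 2.** *For any rule selecting the strategies, the weighted utility bounds are valid with probability at least $1-\delta$. The same holds for the weighted cost bounds.*

The role of $\varepsilon$ is as follows. Part of the error at $\sigma$ is proportional to the unknown quantity $q[\sigma]$. By (2), these parts add up to the same amount under every strategy, so they can all be charged to the empty sequence.

## 6. Hard-Threshold Problem

### 6.1. The Algorithm with Weighted Bounds

The following is the published guarantee, with an explicit $C$.

**Theorem 2.** *Under Assumption 1, for every $\delta\in(0,1)$ and $T\ge1$, Algorithm 1 with the weighted bounds is $\delta$-safe and, with probability at least $1-2\delta$,*

$$R_T\le\frac{18}{\lambda}\Delta^2|\Sigma|+\frac6\lambda\Delta^2|\Sigma|\sqrt{2T\log(2/\delta)}.$$

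The proof gives the sharper bound $R_T\le\Delta(1+\Delta/\lambda)B$, which holds for every $\lambda>0$. Its remaining ingredient is deterministic and applies to any confidence bounds.

**Lemma 3.** *If the cost bounds are valid, Algorithm 1 has $x_t^\top\omega^\star\le\gamma$ for all $t\in[T]$. If the utility bounds are also valid, then*

$$(x^\star-x_t)^\top\theta^\star\le2\Big(1+\frac\Delta\lambda\Big)\,x_t^\top\xi_t\qquad\forall t\in[T].$$

### 6.2. The Algorithm with Empirical Bounds

Lemma 3 also gives the corrected statement for the original algorithm. By Theorem 1, its dependence on $T$ is tight for that algorithm.

**Theorem 3.** *Under Assumption 1, for every $\delta\in(0,1)$ and $T\ge1$, Algorithm 1 with the empirical bounds is $\delta$-safe and, with probability at least $1-2\delta$,*

$$R_T\le100\Delta\log^2(1/\delta)+\frac6\lambda\Delta^2|\Sigma|\sqrt{2T\log(8T|\Sigma|/\delta)}.$$

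The proof of Theorem 3 follows the known count-based route of Section 1.2, including its second concentration step. Theorem 2 does not depend on it.

## 7. Conclusions and Future Works

When confidence widths are computed from the selected strategies, the hard-threshold guarantee follows from one maximal inequality and two deterministic estimates. The leading term of (3) grows as $|\Sigma|^{3/4}\sqrt{T\log(2|\Sigma|/\delta)}$. It would be interesting to know whether an equally short argument can lower the exponent of $|\Sigma|$ to $1/2$ without reintroducing $\log T$.

# Appendix

The only external result needed for Theorem 2 is **Ville's inequality** (Ville, 1939): if $(M_t)_{t\ge1}$ is a nonnegative supermartingale with $M_1=1$, then $\mathbb P\{\exists t:M_t\ge e^r\}\le e^{-r}$ for every $r>0$.

Theorem 3 also uses **Hoeffding's inequality** (Hoeffding, 1963): the average of $n$ i.i.d. variables with values in $[a,b]$ differs from their mean by more than $\Delta\sqrt{r/(2n)}$ with probability at most $2e^{-r}$.

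## A. Proof Omitted from Section 4

*Proof of Theorem 1.* Take one decision node with two deterministic actions, $[a,b]=[0,1]$, and $\gamma=\lambda=\frac12$. The action played by $x^\diamond$ has utility and cost $0$. The other action $\sigma_1$ has utility $1$ and cost $\frac12$. It is optimal, so $R_T=\sum_t(1-x_t[\sigma_1])$.

Let $g:=\sqrt{L'/(2T)}$, with $T$ large enough that $g\le\frac12$. The vector $\hat\omega_t+\xi_t$ is nonnegative, and its entry at $\sigma_1$ is at least $\frac12+g$. Indeed, before $\sigma_1$ is first played the width exceeds $1$, and afterwards the estimate is $\frac12$ and the width is at least $g$. Hence

$$d_t+\lambda\ge\min\{\tilde x_t^\top(\hat\omega_t+\xi_t),1\}\ge\Big(\frac12+g\Big)\tilde x_t[\sigma_1].$$

It follows that

$$x_t[\sigma_1]=\frac{\lambda\,\tilde x_t[\sigma_1]}{d_t+\lambda}\le\frac1{1+2g}\le1-g.$$

Therefore $R_T\ge gT=\sqrt{TL'/2}$, and $L'\ge\log T$. ∎

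## B. Proofs Omitted from Section 5

*Proof of Lemma 1.* We drop the index $\sigma$. The intervals $I_\tau:=[W_\tau-1,W_{\tau+1}-1]$ with $\tau<t$ tile $[0,W_t-1]$. Each has length $|I_\tau|=x_\tau/\sqrt{W_\tau}\le1$, so $y\le W_\tau$ for all $y\in I_\tau$. Consequently,

$$\sum_{\tau<t}\frac{x_\tau}{W_\tau}=\sum_{\tau<t}\frac{|I_\tau|}{\sqrt{W_\tau}}\le\int_0^{W_t-1}\frac{dy}{\sqrt y}=2\sqrt{W_t-1},$$

$$T\ge\sum_{\tau<t}x_\tau=\sum_{\tau<t}|I_\tau|\sqrt{W_\tau}\ge\int_0^{W_t-1}\sqrt y\,dy=\frac{\big(2\sqrt{W_t-1}\big)^3}{12}.$$

These are the two claimed inequalities. ∎

*Proof of Lemma 2.* We treat utilities, as the argument for costs is identical. Fix $\sigma$ and drop it from the notation. The variable $Y_\tau:=u_\tau\mathbb I\{\sigma(z_\tau)=\sigma\}$ satisfies $\mathbb E_\tau[Y_\tau]=x_\tau\theta^\star$ and $\mathbb E_\tau[Y_\tau^2]\le x_\tau q$.

For $s\in\{-1,1\}$ and real $y$, we have $e^{s\operatorname{arsinh}y}=sy+\sqrt{1+y^2}\le1+sy+y^2/2$. Since $W_\tau$ is determined by the earlier rounds,

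$$\mathbb E_\tau\exp\Big(s\operatorname{arsinh}\frac{\eta Y_\tau}{\sqrt{W_\tau}}\Big)\le1+A_\tau\le e^{A_\tau},\qquad A_\tau:=s\eta\theta^\star\frac{x_\tau}{\sqrt{W_\tau}}+\frac{\eta^2q}{2}\frac{x_\tau}{W_\tau}.$$

Thus $M_t:=\exp\sum_{\tau<t}\big(s\operatorname{arsinh}(\eta Y_\tau/\sqrt{W_\tau})-A_\tau\big)$ is a nonnegative supermartingale with $M_1=1$. The definitions of $\hat\theta_t$ and $W_t$, together with Lemma 1, give

$$\log M_t\ge s\eta\big(W_t\hat\theta_t-(W_t-1)\theta^\star\big)-\eta^2q\sqrt{W_t}.$$

Apply Ville's inequality to each of the $2K$ pairs $(\sigma,s)$. With probability at least $1-2Ke^{-L}=1-\delta$, all of them have $\log M_t\le L$ for all $t$. On this event, since $|\theta^\star|\le q\le1$,

$$W_t|\hat\theta_t-\theta^\star|\le1+\frac L\eta+q\eta\sqrt{W_t}\le1+\frac L\eta+q\Big(\frac L{2\eta}+\frac{\eta^3W_t}{2L}\Big)\le\beta+\varepsilon qW_t,$$

where the middle step is the AM–GM inequality. Restoring the index and using (2), for every $x\in\mathcal X$ we get

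$$|x^\top(\hat\theta_t-\theta^\star)|\le\sum_\sigma\frac{\beta\,x[\sigma]}{W_t[\sigma]}+\varepsilon\,x^\top q=x^\top\xi_t.\qquad∎$$

## C. Proofs Omitted from Section 6

*Proof of Lemma 3.* The definition of $p_t$ is equivalent to

$$\lambda p_t=(1-p_t)d_t. \tag{4}$$

**Violations.** Validity and $b\le\Delta$ give $\tilde x_t^\top\omega^\star\le\min\{\tilde x_t^\top(\hat\omega_t+\xi_t),\Delta\}\le\gamma+d_t$. By (4),

$$x_t^\top\omega^\star-\gamma\le-\lambda p_t+(1-p_t)d_t=0.$$

**Regret Bound.** By validity, $x^\star$ is feasible for the LP, and

$$(x^\star)^\top\theta^\star\le(x^\star)^\top(\hat\theta_t+\xi_t)\le\tilde x_t^\top(\hat\theta_t+\xi_t)\le\tilde x_t^\top\theta^\star+2\tilde x_t^\top\xi_t.$$

The LP constraint $\tilde x_t^\top(\hat\omega_t-\xi_t)\le\gamma$ gives $d_t\le2\tilde x_t^\top\xi_t$. Since $(x^\star-x^\diamond)^\top\theta^\star\le\Delta$, identity (4) yields

$$(x^\star-x_t)^\top\theta^\star\le2(1-p_t)\tilde x_t^\top\xi_t+\Delta p_t\le2\Big(1+\frac\Delta\lambda\Big)(1-p_t)\tilde x_t^\top\xi_t.$$

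The claim follows because $(1-p_t)\tilde x_t\le x_t$ entrywise and $\xi_t\ge0$. ∎

*Proof of Theorem 2.* Lemmas 2 and 3 show that the algorithm is $\delta$-safe. Together with (3) and $\lambda\le\Delta=2$, they also show that, with probability at least $1-2\delta$,

$$R_T\le2\Big(1+\frac\Delta\lambda\Big)B\le\frac{2\Delta^2}{\lambda}B.$$

It remains to compare constants. The regret claim is vacuous for $\delta\ge\frac12$, so assume $\ell:=\log(2/\delta)\ge\log4$. From $\log y\le2\sqrt y/e$,

$$L=\ell+\log K\le\ell\,\frac{\log(4K)}{\log4}\le1.07\sqrt K\,\ell.$$

The AM–GM inequality for the three numbers $27,\frac23\sqrt T,\frac23\sqrt T$ gives $H\le9+\frac49\sqrt T\le9+0.38\sqrt{T\ell}$. Since $2\cdot12^{1/4}\sqrt{1.07}\le3.86$,

$$B\le9K+(0.38+3.86)K\sqrt{T\ell}\le9K+3K\sqrt{2T\ell}.$$

Multiplying by $2\Delta^2/\lambda$ proves the theorem. ∎

*Proof of Theorem 3.*

**Violations.** Fix $\sigma$. Given the past and any $\pi_\tau$ with $\pi_\tau[\sigma]=1$, the variable $u_\tau\mathbb I\{\sigma(z_\tau)=\sigma\}$ has a fixed law on $[a,b]$ with mean $\theta^\star[\sigma]$. Its values in such rounds therefore form an initial segment of an i.i.d. sequence, and the same holds for costs.

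Apply Hoeffding's inequality to utilities and costs, for each $\sigma$ and each sample size in $[T]$. With no samples, the error is at most $\Delta\le\xi_t[\sigma]$. Hence both bounds are valid with probability at least $1-4KTe^{-L'}=1-\delta/2$, and Lemma 3 gives $\delta$-safety.

**Regret Bound.** If $T\le100\log^2(1/\delta)$, the bound $R_T\le\Delta T$ suffices. Otherwise, let

$$Z_t:=\frac1K\sum_\sigma\frac{\pi_t[\sigma]}{\sqrt{n_t[\sigma]}}\in[0,1],\qquad\text{so that}\qquad x_t^\top\xi_t=K\Delta\sqrt{L'/2}\;\mathbb E_t[Z_t].$$

Summing separately for each sequence gives $\sum_tZ_t\le1+\sum_{n=1}^Tn^{-1/2}\le2\sqrt T$.

Since $2^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{\tau<t}\big(\frac12\mathbb E_\tau[Z_\tau]-Z_\tau\log2\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$,

$$\sum_{t=1}^T\mathbb E_t[Z_t]\le(4\log2)\sqrt T+2\log(1/\delta)\le3\sqrt T.$$

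By Lemma 3 and a union bound, with probability at least $1-2\delta$,

$$R_T\le\frac{4\Delta}{\lambda}\cdot K\Delta\sqrt{L'/2}\cdot3\sqrt T=\frac6\lambda\Delta^2K\sqrt{2TL'}.\qquad∎$$
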